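\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Lower Bounds for Every Efficient Sign-Based Policy Iteration Rule on Simple Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If one-way functions exist, then policy iteration on simple stochastic games takes superpolynomially many iterations under every polynomial-time switching rule that sees only which states are improvable, even if the rule is randomised and remembers its entire history.
\end{abstract}

\section{\textbf{Introduction}}

Policy iteration (PI) improves a policy by switching some of its improvable states, and a switching rule decides which ones. Many well-known rules never look at a numerical value. They see only which states are improvable, and we call them \emph{sign-based}. With two actions per state, this class contains Simple PI, Howard's rule, Random-Edge, Random-Facet, and the rules of Cunningham and Zadeh with ties broken by index. Lower bounds have mostly been found one rule at a time. Melekopoglou and Condon \cite{mc} treated Simple PI, Consul et al.\ \cite{consul} and Ashutosh et al.\ \cite{ashutosh} treated index-based rules with $k$ actions, and the other rules needed constructions of their own \cite{friedmann,fearnley,fhz,af,dfh}.

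Each of these results leaves room for a cleverer rule. Disser, Loho, Maat and Mosis \cite{dlmm} therefore asked for lower bounds against whole classes of rules. On parity games they proved a superpolynomial bound for deterministic rules that see only the relative order of the improving indices and have $o(N/\log N)$ memory states, where $N$ is the input size. A recent preprint \cite{auso} gives a superpolynomial bound for acyclic unique sink orientations. Such abstract orientations need not come from any small instance, and those that do can be easier to solve \cite{ww}.

We give one distribution of polynomial-size instances that defeats \emph{all} polynomial-time sign-based rules, assuming only that one-way functions exist. With subexponentially secure pseudorandom functions the bound is $N^{\Omega(\log N/\log\log N)}$. The instances have state vertices, average vertices and two sinks, as in \cite{consul}, and also min vertices. They are thus simple stochastic games \cite{condon}, which can also be read as robust MDPs \cite{iyengar}. The proof needs the min vertices, and we do not obtain the result for ordinary MDPs or for parity games.

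Several ingredients come from earlier work. Our threads are a variant of Friedmann's cycle gadgets \cite{friedmann}. Hiding progress in a random subcube is in the spirit of Matou\v{s}ek and Szab\'o \cite{ms}. Deriving hardness from pseudorandom functions goes back to learning theory \cite{valiant,ggm}, and splitting a piecewise linear circuit into two concave parts is standard (see \cite{znl}).

Sections II and III give the background and notation. Section IV constructs the games, Section V describes what a rule sees on them, and Section VI works through an example. Section VII contains the proof.

\section{\textbf{Background}}

A \emph{simple stochastic game} $\G$ is a directed graph with two sinks, of values $-1$ and $1$, in which every other vertex has two successors. At a \emph{state vertex} the agent chooses the successor by taking action $0$ or $1$. At a \emph{min vertex} an adversary chooses, and at an \emph{average vertex} a fair coin does. The agent maximises the expected value of the sink reached. The game is \emph{stopping} if a sink is reached with probability one however the two sides play. In constructions we allow average vertices with arbitrary rational probabilities. These can be replaced by polynomially many fair ones without changing any value \cite{zp}.

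The state vertices, or \emph{states}, are numbered $1,\dots,N$, and a policy is a vector $\pi\in\{0,1\}^N$. Its value $V^\pi$ satisfies local equations: a state has the value of its chosen successor, a min vertex has the least value among its successors, and an average vertex has their mean. In a stopping game these equations have exactly one real solution \cite{shapley,condon}.

\subsection{\textbf{Policy Iteration}}

Let $Q^\pi(j,a)$ be the value of the successor of $j$ under action $a$. The set of improvable states is
\[
I(\pi)=\{j: Q^\pi(j,1-\pi(j))>Q^\pi(j,\pi(j))\}.
\]
An iteration of PI switches a nonempty subset of $I(\pi)$. The algorithm terminates when $I(\pi)$ is empty, and $\pi$ is then optimal \cite{hk,condon}.

A \emph{sign-based rule} chooses the subset as a function of the number of vertices $|\G|$, the history $\pi^0,I(\pi^0),\dots,\pi^t,I(\pi^t)$, and a string of random coins. It is \emph{efficient} if this takes time polynomial in $|\G|+t$. By adding a clock and a default choice, we may assume that a rule makes a legal choice on every history, including histories that no game produces.

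\subsection{\textbf{Tools}}

If one-way functions exist, then so do \emph{pseudorandom functions} \cite{hill,ggm}. These are functions $\{0,1\}^\kappa\to\{0,1\}^\kappa$, computable in polynomial time from a $\kappa$-bit key. When the key is random, every probabilistic polynomial-time oracle algorithm distinguishes them from a random function with advantage only $\kappa^{-\omega(1)}$. They are \emph{subexponentially secure} if, for some $\varepsilon>0$ and all large $\kappa$, time $2^{\kappa^\varepsilon}$ gives advantage at most $2^{-\kappa^\varepsilon}$.

We also use the Chernoff bounds for a sum $X$ of independent bits. If $\mathbb{E}X\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathbb{E}X\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X=0]\le e^{-\mu}$.

\section{\textbf{Notation}}

Fix an integer $D\ge2$, and let $\lambda$ be the least power of two with $\lambda\ge D^3$. Put
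\begin{gather*}
R=(32\lambda)^D,\qquad n=R^5,\qquad N=DRn,\\
q_d=R^4(32\lambda)^{d-1}\quad(1\le d\le D).
\end{gather*}
Then $n=32\lambda q_D$, $R^D\ge N^{D/7}$ and $D=\Theta(\log N/\log\log N)$. Split the states into classes $H_{d,t}$ of size $n$, where $1\le d\le D$ and $1\le t\le R$.

A \emph{node} is a word $\sigma=t_1\dots t_d$ over $\{1,\dots,R\}$ whose \emph{depth} $|\sigma|=d$ lies between $1$ and $D$. With the empty word as root, the nodes form a complete $R$-ary tree. We order them in post-order, so that a node comes after its descendants and siblings come in increasing order. Write
\[
H_\sigma=H_{d,t_d},\quad B_\sigma=\bigcup_{e>d}\bigcup_t H_{e,t},\quad Y_\sigma=H_\sigma\cup B_\sigma .
\]

A node $\sigma$ is \emph{installed at} $u$ if its parent is a prefix of $u$, possibly empty or equal to $u$. At most $DR$ nodes are installed at $u$. Those that come before $u$ are \emph{finished} and form the set $\Fin(u)$. Those that come after $u$ are \emph{waiting}. As $u$ runs through the subtree of the parent of $\sigma$, the node $\sigma$ is first waiting, then equal to $u$, and then finished. The proper nonempty prefixes of $u$ are its \emph{ancestors}. Ancestors are waiting, and every waiting node has depth at most $|u|$.

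A \emph{table} $f$ gives, for each node $\sigma$ and each $j\in Y_\sigma$, a bit $z_\sigma(j)$ and a label $\ell_\sigma(j)\in\{\bot,0,1,\dots,\lambda\}$. We set $\ell_\sigma(j)=\bot$ outside $Y_\sigma$. In a \emph{random table} all entries are independent and the bits are uniform. At depth $d$, label $0$ has probability $\lambda/q_d$, and each of the labels $1,\dots,\lambda$ has probability $1/(4q_d)$. Under a policy $\pi$, a state $j\in Y_\sigma$ is \emph{wrong for} $\sigma$ if $\pi(j)\ne z_\sigma(j)$.

\section{\textbf{Game Construction}}

Each node will have a target policy, and the improvable states will be those that disagree with the current target. A hidden sample of \emph{sensors} detects that the rule has nearly reached the target, and the next target then takes over. A change of target must be driven by a value on a larger scale. Such values are produced by \emph{threads}, which are hidden cycles whose closing has no visible effect by itself.

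We specify the game by equations for the state values, measured from a common baseline. Lemma~\ref{lem:game} turns these equations into a game $\G(f)$.

\subsection{\textbf{Roles and Targets}}

For a node $\sigma$, let
\begin{align*}
X_\sigma&=\{j\in Y_\sigma:\ell_\rho(j)=\bot\text{ for all }\rho\in\Fin(\sigma)\},\\
L_\sigma&=\{j\in X_\sigma:\ell_\sigma(j)\ne\bot\}.
\end{align*}
\begin{itemize}
\item The \emph{sensors} of $\sigma$ are the states of $L_\sigma$ with label $0$.
\item The node $\sigma$ \emph{owns} $j\in L_\sigma$ if $j\notin L_\rho$ for every $\rho$ installed at $\sigma$ with $|\rho|<|\sigma|$.
\item For $1\le h\le\lambda$, \emph{thread} $h$ of $\sigma$ consists of the states owned by $\sigma$ with label $h$. Its states in $H_\sigma$ are \emph{gates}, and those in $B_\sigma$ are \emph{members}. A thread without gates is discarded.
\item The gates of a thread are ordered by increasing index. Each gate \emph{points to} the next gate, the last gate points to all members, and every member points to the first gate.
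\item A thread of $\sigma$ is \emph{complete} if none of its states is wrong for $\sigma$.
\end{itemize}

Now fix a current node $u$. A state in a thread of an installed node $\sigma$ has \emph{wire action} $p(j)=z_\sigma(j)$. Every other state is \emph{plain}; it has $p(j)=0$ and points to nothing. In both cases $1-p(j)$ is the \emph{exit}. The \emph{target} $Z_u(j)$ is given by the first case that applies:
\begin{itemize}
\item $z_\sigma(j)$, if $j\in L_\sigma$ for some $\sigma\in\Fin(u)$;
\item $z_u(j)$, if $j\in Y_u$;
\item $1-z_\sigma(j)$, where $\sigma$ is the installed node with $j\in H_\sigma$.
\end{itemize}
Lemma~\ref{lem:sets} shows that these definitions are unambiguous. For the empty word we let the target be zero.

\subsection{\textbf{Scales and Decoder}}

Let $K\ge4$ be an integer, to be fixed in Lemma~\ref{lem:game}. The \emph{scales} are the $2DR$ numbers
\begin{multline*}
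P_{1,1}>E_{1,1}>P_{1,2}>\dots>E_{1,R}\\
>P_{2,1}>\dots>E_{D,R}=K .
\end{multline*}
Each is $K$ times the next, except that $E_{d-1,R}=KP_{d,1}^2$. If $\sigma$ has depth $d$ and last letter $t$, write $P_\sigma=P_{d,t}$ and $E_\sigma=E_{d,t}$. For $U\in\mathbb{R}^N$, the \emph{reading} of state $j$ at scale $S$ is
\[
b_S(j)=\min\{1,\max\{0,\,4|U(j)|/S-1\}\}.
\]

When all readings are $0$ or $1$, the \emph{decoder} computes a current word from them. It starts with the empty word $u$ and examines the children $\sigma$ of $u$ in order.
\begin{itemize}
\item Every examined node is \emph{live}.
\item It is \emph{locked} if $b_{P_\sigma}(j)=1$ for the first gate $j$ of one of its threads.
\item It is \emph{done} if it is locked and at most $\lambda$ of its sensors appear wrong for it. Here a sensor $j$ appears to take its exit if $b_{E_\sigma}(j)=1$, and its wire action otherwise.
\end{itemize}
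At the first child that is not done, the decoder replaces $u$ by that child and repeats. It halts when $|u|=D$ or all children of $u$ are done. The wire action of a sensor of $\sigma$ depends only on installed nodes of depth at most $|\sigma|$, so it is known when $\sigma$ is examined.

\subsection{\textbf{Equations}}

Let $\beta=1/(4N)$ and $\eta_d=\beta/P_{d,1}$, and put
\[
\varphi_d(x)=(1-\eta_d)x+\beta,\qquad o(j)=2\beta(N+1-j).
\]
Note that $0<o(j)\le1/2$. The output of the decoder determines a \emph{cap} $c_{j,a}$ for every action.
\begin{itemize}
\item The wire action of a plain state has cap $0$.
\item The wire action of a state in a thread of $\sigma$ has cap $P_\sigma$, except that the last gate has cap $-1$ if $\sigma$ is not live.
\item A sensor $j$ of a locked node is \emph{pinned}. Let $\sigma$ be the shallowest such node. The exit of $j$ has cap $-E_\sigma$ if $z_\sigma(j)=p(j)$, and $E_\sigma$ otherwise.
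\item The exit of an unpinned state has cap $-1$ if $Z_u(j)=p(j)$. Otherwise its cap is $o(j)$ if $j$ is a gate, and $1$ if it is not.
\end{itemize}
Define
\begin{equation}\label{eq:phi}
\Phi_{j,a}(U)=\min\Big\{c_{j,a},\ \min_{i,d}\big[\varphi_d(U(i))+M_{j,a,i,d}\big]\Big\}.
\end{equation}
The \emph{penalty} $M_{j,a,i,d}$ is $0$ if $a=p(j)$ and $j$ points to $i$ in an installed thread of depth $d$. Otherwise it is $2P_{e,1}$, where $e$ is the least of $d$ and the depths of any installed owners of $i$ and $j$. The equations for a policy $\pi$ are
\begin{equation}\label{eq:fix}
U(j)=\Phi_{j,\pi(j)}(U)\qquad(1\le j\le N).
\end{equation}

\section{\textbf{Sign-Based Policy Iteration}}

We compare PI on $\G(f)$ with the following \emph{wave process}, which involves no values. It starts with the zero policy $\pi$ and the first node $u$, and repeats three steps.
\begin{enumerate}
\item Give the rule $\pi$ and the set $\{j:\pi(j)\ne Z_u(j)\}$ in place of $I(\pi)$. We say that the pair $(\pi,u)$ is \emph{shown}.
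\item Let the rule switch a nonempty subset of this set.
\item If at most $\lambda$ sensors of $u$ are now wrong for $u$, move to the next node.
\end{enumerate}
The process halts after the last node, or if the set in step 1 is empty. The period spent at $u$ is \emph{wave} $u$.

We will prove that for a random table, with high probability, PI on $\G(f)$ follows the wave process through all of its waves, of which there are at least $R^D\ge N^{D/7}$. A pseudorandom table then gives a game of polynomial size on which an efficient rule does no better within polynomially many iterations.

\section{\textbf{Example}}

Table~\ref{tab:ex} follows a thread of $\sigma$ with one gate $g$ and two members $i,j$. We write $\varphi=\varphi_{|\sigma|}$.

\begin{table}[h]
\centering
\caption{Values in one thread (w: wire action, x: exit)}
\label{tab:ex}
\begin{tabular}{|c|ccc|ccc|}
\hline
Current node & $g$ & $i$ & $j$ & $U(g)$ & $U(i)$ & $U(j)$\\
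\hline
below $\sigma$ & x & x & w & $o(g)$ & $-1$ & $\varphi(o(g))$\\
below $\sigma$ & x & x & w & $o(g)$ & $-E_\rho$ & $\varphi(o(g))$\\
$\sigma$ & w & x & w & $\varphi(-1)$ & $-1$ & $\varphi^2(-1)$\\
$\sigma$ & w & w & w & $P_\sigma$ & $P_\sigma$ & $P_\sigma$\\
\hline
\end{tabular}
\end{table}

In the first row the target of $i$ is its wire action, which $i$ has not yet taken. Its negative value keeps the gate from being improvable. The wire actions of the members are worth between $0$ and $1$, so the members behave like plain states. In the second row a deeper node $\rho$ has pinned $i$, and the other values are unaffected. In the last two rows all three states prefer their wire actions. The final switch raises the values to $P_\sigma$ and pins the sensors of $\sigma$ to the targets they already had. This makes their actions readable by the decoder.

\section{\textbf{Proof}}

\begin{lem}\label{lem:sets}
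For every node $u$:
\begin{enumerate}
\item the sets $L_\sigma$ with $\sigma\in\Fin(u)\cup\{u\}$ are disjoint, and $Z_u=z_\sigma$ on each of them;
\item a state lying in $L_\sigma$ for some installed $\sigma$ has exactly one installed owner, the shallowest such $\sigma$;
\item if $\sigma$ is waiting and $j\in H_\sigma$ lies in no $L_\rho$ with $\rho$ installed and $|\rho|<|\sigma|$, then $Z_u(j)=1-z_\sigma(j)$.
\end{enumerate}
\end{lem}
\begin{proof}
If $\rho\in\Fin(\sigma)$, then $L_\rho\cap L_\sigma=\emptyset$ by definition. Of two nodes in $\Fin(u)\cup\{u\}$, the earlier is finished at the later. This gives (1). The same holds for two siblings. Moreover, for $\sigma$ installed at $u$, the nodes of depth less than $|\sigma|$ installed at $\sigma$ and at $u$ are the same. This gives (2).

For (3), an installed node $\rho\ne\sigma$ has $j\in Y_\rho$ only if $|\rho|<|\sigma|$. Since $|u|\ge|\sigma|$, neither of the first two cases in the definition of $Z_u(j)$ applies.
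\end{proof}

The next lemma lets a game carry out an arbitrary piecewise linear computation, provided that the output is small compared with the input.

A \emph{signal} is a function of $U$ given by a straight-line program. The program starts from the coordinates $U(i)$ and rational constants, and uses $+$, $-$, $\min$ and multiplication by positive rationals. A coordinate has \emph{weight} $1$ and a constant has weight $0$. Weights add under $+$, $-$ and $\min$, and scale under multiplication. A \emph{term} is a function $(1-\eta)U(i)+\eta g(U)$, where $g$ is a signal and $\eta\in(0,1]$ is rational.

\begin{lem}[Realisation]\label{lem:real}
Let each $\Phi_{j,a}$ be the minimum of a nonempty set of terms, and let the signals of all terms have total weight at most $1/4$. In polynomial time one can construct a stopping game with states $1,\dots,N$ such that, for every $\pi$ and every solution $U$ of \eqref{eq:fix}, the difference $Q^\pi(j,1)-Q^\pi(j,0)$ has the sign of $\Phi_{j,1}(U)-\Phi_{j,0}(U)$.
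\end{lem}
\begin{proof}
Dividing all starting constants by $\Lambda>0$ divides the solutions of \eqref{eq:fix}, and the values of $\Phi$ at them, by $\Lambda$. We may therefore assume that the total weight is at most $1/2$ even when a constant $c$ is given weight $|c|$. A number $\Lambda$ of polynomial bit length suffices. We use these new weights from now on.

Add a vertex $0$. Call $F(V_0,\dots,V_N)$ a \emph{$\mu$-form} if $F/\mu$ is the value at the root of an acyclic network of min and average vertices, whose leaves are sinks or vertices $i$ valued $V_i$. The zero function is the average of the two sinks, and we count it as a $0$-form. The following facts are immediate.
\begin{itemize}
\item $V_i$ is a $1$-form, and a constant $c$ is a $|c|$-form.
\item A $\mu$-form is a $\mu'$-form for every $\mu'\ge\mu$, by averaging with zero. Multiplying it by $\alpha>0$ gives an $\alpha\mu$-form.
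\item The sum of a $\mu$-form and a $\mu'$-form is a $(\mu+\mu')$-form. The minimum of two $\mu$-forms is a $\mu$-form.
\item A $\mu$-form is $\mu$-Lipschitz in the maximum norm.
\end{itemize}
Substitute $U(i)=V_i-V_0$. By induction over its program, every signal $g$ of weight $w$ becomes a difference $g^+-g^-$ of two $w$-forms. The only step that needs comment is
\[
\min\{g,h\}=\min\{g^++h^-,\,h^++g^-\}-(g^-+h^-).
\]
Each instruction adds $O(1)$ vertices, with probabilities of polynomial bit length.

Index the terms by $\nu$, and put
\[
F=\sum_\nu g_\nu^-,\qquad F_\nu=g_\nu^++\sum_{\nu'\ne\nu}g_{\nu'}^-=F+g_\nu .
\]
These are $\frac12$-forms. Each is therefore the value of an average vertex that enters the corresponding network with probability $1/2$ and otherwise moves to a random sink. Let vertex $0$ be this vertex for $F$. Represent term $\nu$ by an average vertex of value $(1-\eta_\nu)V_{i_\nu}+\eta_\nu F_\nu$. Action $a$ at state $j$ leads to a tree of min vertices over the terms of $\Phi_{j,a}$.

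Every cycle passes through a state or through vertex $0$. From each of these, whatever the two sides choose, a sink is reached within a bounded number of steps with positive probability. So the game is stopping.

Let $U$ solve \eqref{eq:fix}. The map $y\mapsto F(y,U(1)+y,\dots,U(N)+y)$ is a contraction. Let $V_0$ be its fixed point, and put $V_i=U(i)+V_0$. The vertex of term $\nu$ then has value
\[
V_0+(1-\eta_\nu)U(i_\nu)+\eta_\nu g_\nu(U).
\]
Hence all local equations for $\pi$ hold. By uniqueness, $Q^\pi(j,a)=V_0+\Phi_{j,a}(U)$.
\end{proof}

\begin{lem}\label{lem:game}
Let the table $f$ be computed by a Boolean circuit of size $s$. In time polynomial in $N+s$ one can choose $K$ and construct a stopping game $\G(f)$ with $N$ states and the following property. If $U$ has Boolean readings and solves \eqref{eq:fix}, with $\Phi$ given by \eqref{eq:phi}, then $Q^\pi(j,1)-Q^\pi(j,0)$ has the sign of $\Phi_{j,1}(U)-\Phi_{j,0}(U)$.
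\end{lem}
\begin{proof}
Write each cap and each penalty as a sum, over its possible values, of the value times the indicator that it is taken. Each indicator is a Boolean function of the readings. It uses polynomially many table entries, so it has an AND/NOT circuit of size at most some $C=(N+s)^{O(1)}$, which does not depend on $K$. Replace AND by $\min$ and NOT by $1-x$. A reading at scale $S$ is a signal of weight $8/S$. An indicator that uses only scales at least $S$ thus becomes a signal of weight at most $2^{C+3}/S$.

The decoder works through the scales in decreasing order. This gives the following dependencies.
\begin{itemize}
\item The indicator that a cap equals $P_{d,t}$ depends on the installed nodes of depth at most $d$, and on whether the one at position $(d,t)$ is live. It uses only scales above $P_{d,t}$.
\item The indicator that a cap equals $E_{d,t}$, or $-E_{d,t}$, depends on those installed nodes, and on which nodes are locked up to position $(d,t)$. It uses only scales above $E_{d,t}$.
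\item All other cap values have absolute value at most $1$, and all scales are at least $K$.
\item The indicator that $M_{j,a,i,d}=2P_{e,1}$, where $e\le d$, depends only on the installed nodes of depth at most $e$. It is constant if $e=1$, and otherwise uses only scales at least $E_{e-1,R}=KP_{e,1}^2$.
\end{itemize}
A cap is a term with $\eta=1$, and each of its summands has weight at most $2^{C+3}/K$. The expression $\varphi_d(U(i))+M$ is a term with $\eta=\eta_d$ and signal $(\beta+M)/\eta_d$. Each summand of this signal has weight at most
\[
\frac{2P_{e,1}\,2^{C+3}}{KP_{e,1}^2}\cdot\frac{P_{d,1}}{\beta}\le\frac{8N\,2^{C+3}}{K}.
\]
There are $N^{O(1)}$ summands, so some $K=2^CN^{O(1)}$ makes the total weight at most $1/4$. The scales have $O(2^DR\log K)$ bits, which is polynomial because $2^D\le N$. Now apply Lemma~\ref{lem:real}.
\end{proof}

We next give conditions under which the game agrees with the wave process. Call a pair $(\pi,u)$ \emph{regular} if the following hold.
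\begin{itemize}
\item[(a)] Every node of $\Fin(u)$ has a complete thread and at most $\lambda$ wrong sensors.
\item[(b)] The node $u$ has more than $\lambda$ wrong sensors.
\item[(c)] Every thread of a waiting node has a wrong gate.
\item[(d)] Every thread of an ancestor $\sigma$ of $u$ has a member $j$ with $\pi(j)\ne z_\sigma(j)=Z_u(j)$.
\end{itemize}

\begin{lem}\label{lem:regular}
If $(\pi,u)$ is regular, then in $\G(f)$
\[
I(\pi)=\{j:\pi(j)\ne Z_u(j)\}\ne\emptyset .
\]
\end{lem}
\begin{proof}
We guess the output of the decoder, solve the resulting equations, and then verify the guess. The guess is as follows. The current node is $u$. The live nodes are $u$, its ancestors and $\Fin(u)$. The locked nodes are those of $\Fin(u)$, together with $u$ if it has a complete thread. For now we omit the entries of \eqref{eq:phi} with a nonzero penalty.

An exit is then worth its cap. By Lemma~\ref{lem:sets}(1), this cap is at most $-1$ when $Z_u(j)=p(j)$, and is positive otherwise. A wire action is worth $\omega(j)=0$ at a plain state. In a thread of depth $d$ it is worth
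\[
\omega(j)=\min\Big\{c_{j,p(j)},\ \min_{i:\ j\text{ points to }i}\varphi(U(i))\Big\},
\]
where $\varphi=\varphi_d$. The map $\varphi$ is increasing and fixes $P_{d,1}$, and $\varphi(x)>x$ for smaller $x$. Since $\eta_d\le\beta=1/(4N)$, its iterates satisfy
\begin{equation}\label{eq:iter}
-x\le\varphi^r(-x)\le-x/2\qquad(x\ge1,\ 0\le r\le N).
\end{equation}
We construct $U$ so that the target action is strictly better at every state.

\emph{Plain states.} Here $U(j)$ is $0$ or the exit cap, and the claim follows from the sign of that cap.

\emph{Threads of $\sigma\in\Fin(u)\cup\{u\}$.} By Lemma~\ref{lem:sets}(1), no state of the thread is pinned, and all targets are wire actions. All exits have cap $-1$ and all wire actions have cap $P_\sigma$. Let $\delta(j)\ge0$ be the distance along pointers from $j$ to a state that takes its exit. Put $U(j)=\varphi^{\delta(j)}(-1)$ if $\delta(j)$ is finite, and $U(j)=P_\sigma$ otherwise. This solves the equations of the thread, and $\omega(j)>-1$ throughout. The whole thread is reachable from its first gate. That gate therefore has value $P_\sigma$ if the thread is complete, and a value in $[-1,0)$ otherwise.

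\emph{Threads of a waiting node $\sigma$.} A gate lies in $L_\rho$ for no other installed $\rho$, so it is not pinned. By Lemma~\ref{lem:sets}(3), its target is its exit, whose cap is given by $o$. By (c), some gate takes its exit. The equations of the thread are then acyclic and determine $U$. For consecutive gates $g<g'$,
\begin{equation}\label{eq:gates}
U(g')\le o(g')\ \Longrightarrow\ \omega(g)\le o(g')+\beta<o(g).
\end{equation}
Work backwards from the first gate that takes its exit. This shows that the first gate of the thread has value in $(0,1/2]$. Every member therefore has $\omega(j)\in(0,3/4]$. Its exit cap has absolute value at least $1$, so its target is strictly better.

The last gate has $\omega<0$. If $\sigma$ is not live, this follows from its cap. If $\sigma$ is live, then it is an ancestor of $u$, and (d) gives a member of value at most $-1$. Backward induction with \eqref{eq:gates} now shows that every gate strictly prefers its exit.

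We also record the sizes of the gate values. Up to the last gate that takes its exit, they lie in $(0,1/2]$. After it they have the form $\varphi^r(-1)$ or $\varphi^r(-E_\rho)$, where $r\le N$ and $\rho$ pins a member. Since $\sigma$ owns that member, $|\rho|>|\sigma|$.

\emph{Verification.} By \eqref{eq:iter}, every $|U(j)|$ is at most $1$ or lies in $[S/2,S]$ for some scale $S$. As $K\ge4$, all readings are Boolean.

If the owner of $j$ has depth $e$, then $|U(j)|$ and the caps of $j$ are at most $P_{e,1}$. If $j$ has no owner, they are at most $1$. Every omitted entry of \eqref{eq:phi} is thus at least the corresponding cap, so omitting it changes nothing.

It remains to follow the decoder. The values of the first gates show that no ancestor of $u$ is found locked, and that a node of $\Fin(u)\cup\{u\}$ is found locked exactly when it has a complete thread. Let $j$ be a sensor of a locked node $\sigma$. By Lemma~\ref{lem:sets}, its owner is $\sigma$ or a shallower waiting node. So $j$ is plain or is a member of a waiting thread. Hence $|U(j)|=E_\sigma$ if $j$ takes its exit, and $|U(j)|\le1$ otherwise, and the decoder reads its action correctly. By (a) and (b), the nodes of $\Fin(u)$ are found done, while $u$ and its ancestors are not. The decoder therefore returns the guess.

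Thus $U$ solves \eqref{eq:fix}, and Lemma~\ref{lem:game} gives the formula for $I(\pi)$. This set is nonempty by (b).
\end{proof}

\begin{lem}\label{lem:random}
Let $D$ be sufficiently large and let $f$ be a random table. For every sign-based rule, efficient or not, with probability at least $1-e^{-\lambda/7}$ the wave process shows at least $R^D$ pairs, and every pair shown is regular.
\end{lem}
\begin{proof}
Fix the coins of the rule. The definitions of $X_u$, $L_u$ and $Z_u$ give two facts about a node $\sigma$.
\begin{itemize}
\item The process does not use $z_\sigma$ on $H_\sigma$ before $\sigma$ is first installed.
\item It does not use $\ell_\sigma$, or $z_\sigma$ on $B_\sigma$, before wave $\sigma$. During that wave, $\ell_\sigma$ affects only the time at which the wave ends.
\end{itemize}
For each node $\sigma$, of depth $d$, we define four kinds of bad event. An event that refers to a moment never reached, or to a set that does not exist, does not occur.

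\emph{1) Too many conflicts.} Let $J_\sigma$ be the set of states $j$ with $\ell_\rho(j)\ne\bot$ for some $\rho\ne\sigma$ installed at $\sigma$. This set is independent of $\ell_\sigma$ and $z_\sigma$. A state outside $J_\sigma$ with $\ell_\sigma(j)\ne\bot$ lies in $L_\sigma$ and is owned by $\sigma$. We have
\[
\mathbb{E}|J_\sigma|\le DR\cdot N\cdot\frac{2\lambda}{q_1}=2\lambda D^2R^3\le\frac{q_1}{8}.
\]
The bad event is $|J_\sigma|>q_1/4$. Its probability is at most $e^{-q_1/24}$.

\emph{2) A poor start.} Let $\pi$ be the policy at the moment when $\sigma$ is first installed. Let $O_\sigma$ be the set of states of $H_\sigma\setminus J_\sigma$ that are wrong for $\sigma$ under $\pi$. The bad event is that $|J_\sigma|\le q_1/4$, yet $O_\sigma$ contains at most $\lambda$ states with label $0$ or misses one of the labels $1,\dots,\lambda$.

Condition on $\pi$ and $J_\sigma$, which are independent of $z_\sigma$ and $\ell_\sigma$. At least $n/2$ states enter $O_\sigma$ independently with probability $1/2$ each. Since $n\ge32\lambda q_d$, each of the labels $0,\dots,\lambda$ has expected count at least $2\lambda$ in $O_\sigma$. The probability of the bad event is at most $e^{-\lambda/4}+\lambda e^{-2\lambda}$.

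\emph{3) An unrepresentative sample.} Imagine that wave $\sigma$ continues, with step 3 disabled, until the policy equals $Z_\sigma$. Let $W_r$ be the set of states of $X_\sigma$ that are wrong for $\sigma$ after $r$ iterations of this extended wave. Since $Z_\sigma=z_\sigma$ on $X_\sigma$, the sets $W_0\supseteq W_1\supseteq\cdots$ decrease to the empty set. They are independent of $\ell_\sigma$, and the actual wave is an initial part of the extended one. The bad events are:
\begin{itemize}
\item[(i)] the last $W_r$ of size above $2q_d$ contains at most $\lambda$ sensors of $\sigma$;
\item[(ii)] the first $W_r$ of size at most $2q_d$ contains at least $\lambda$ states with labels in $\{1,\dots,\lambda\}$;
\item[(iii)] the first $W_r$ of size at most $q_d/2$ contains more than $\lambda$ sensors of $\sigma$.
\end{itemize}
The expected count is at least $2\lambda$ in (i), and at most $\lambda/2$ in (ii) and (iii). Each event has probability at most $e^{-\lambda/6}$.

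\emph{4) An exposed ancestor.} Let $W$ be the last $W_r$ of size above $q_d/2$, and let $\rho$ be an ancestor of $\sigma$. The bad event is that $|J_\rho|\le q_1/4$, yet for some $h\in\{1,\dots,\lambda\}$ no $j\in W\setminus J_\rho$ has $\ell_\rho(j)=h$ and $z_\rho(j)=z_\sigma(j)$.

Here $W\subseteq B_\rho$. Also $W$, $J_\rho$ and $z_\sigma$ are jointly independent of $\ell_\rho$ and of $z_\rho$ on $B_\rho$. For each $h$, the expected number of suitable $j$ is at least
\[
\frac{q_d}{4}\cdot\frac1{8q_{|\rho|}}\ge\lambda .
\]
Summed over $\rho$ and $h$, the probability is at most $D\lambda e^{-\lambda}$.

There are at most $2R^D=e^{O(D^2\log D)}$ nodes, and $\lambda\ge D^3$. For large $D$, all bad events together have probability at most $e^{-\lambda/7}$. Assume that none occurs. We check that every pair $(\pi,u)$ shown is regular.

By Lemma~\ref{lem:sets}(3), the states of $O_\sigma$ agree with the target for as long as $\sigma$ is waiting. They cannot be switched, so they remain wrong for $\sigma$ until wave $\sigma$ begins. Hence $\sigma$ has $\lambda$ threads, each with a wrong gate throughout that period. This proves (c). It also proves (b) for the first pair of a wave, and step 3 of the process gives (b) for the later pairs.

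By (b) and the absence of (iii), every set $W_r$ belonging to a pair shown in wave $u$ has size above $q_{|u|}/2$. It therefore contains $W$. The absence of the fourth kind of event now gives (d).

Finally, let $\sigma\in\Fin(u)$. When wave $\sigma$ ended, at most $\lambda$ of its sensors were wrong. By the absence of (i), at most $2q_{|\sigma|}$ states of $X_\sigma$ were wrong. By the absence of (ii), fewer than $\lambda$ of them lay in threads of $\sigma$, so one of its $\lambda$ threads was complete. Since then $\sigma$ has remained finished, and the target on $L_\sigma$ has remained $z_\sigma$. No state of $L_\sigma$ can have become wrong, which proves (a).

By (b), the process does not halt early, and every node contributes at least one pair.
\end{proof}

\begin{thm}\label{thm:main}
Suppose that one-way functions exist. For each $D$ there is a distribution over stopping simple stochastic games with $N$ states and $N^{O(1)}$ vertices, samplable in time $N^{O(1)}$, with the following property. For every efficient sign-based rule and every integer constant $c$, PI started from the zero policy terminates within $N^c$ iterations with probability only $N^{-\omega(1)}$.

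If subexponentially secure pseudorandom functions exist, the distribution can be chosen so that, with probability $1-N^{-\omega(1)}$, any given efficient sign-based rule takes at least
\[
N^{D/7}=N^{\Omega(\log N/\log\log N)}
\]
iterations.
\end{thm}
\begin{proof}
For large $D$, a pair $(\sigma,j)$ can be encoded in $N$ bits. The label probabilities are dyadic, so $O(\log N)$ uniform bits generate $z_\sigma(j)$ and $\ell_\sigma(j)$ exactly. A function $\{0,1\}^N\to\{0,1\}^N$ thus defines a table, and a random function defines a random table.

Let $f$ be the table defined by a pseudorandom function with a random $N$-bit key. It has a circuit of size $N^{O(1)}$, so Lemma~\ref{lem:game} constructs $\G(f)$ in time $N^{O(1)}$. Add unused average vertices so that $|\G(f)|$ depends only on $D$.

Fix an efficient rule and an integer $T\le R^D$. Consider the following test, which has oracle access to a table. It runs the wave process with the rule, and accepts if $T$ pairs are shown and all $T$ are regular. Computing a target or checking regularity uses $N^{O(1)}$ table entries, so the test takes time $(N+T)^{O(1)}$. By Lemma~\ref{lem:random}, it rejects a random table with probability at most $e^{-\lambda/7}=N^{-\omega(1)}$.

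For large $D$ we may take $T=N^c+1$. The test then runs in polynomial time, so it also rejects the pseudorandom table with probability $N^{-\omega(1)}$. Under subexponential security the same holds for $T=R^D$, because the running time is then $2^{O(\log^2N)}$.

Suppose that the test accepts $f$, and run PI on $\G(f)$ with the same coins. By Lemma~\ref{lem:regular} and induction on the iterations, the rule receives the same history as in the wave process and makes the same choices. Each of the first $T$ policies has an improvable state, so PI takes at least $T$ iterations.
\end{proof}

\section{\textbf{Conclusion}}

Unless one-way functions do not exist, no efficient rule built from indices, counters, history and randomisation makes PI polynomial on simple stochastic games. A polynomial-time rule that succeeds must use more than the set of improvable states, for example the values or the graph itself.

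The corresponding question for ordinary MDPs remains open. We used min vertices to run the decoder out of the rule's sight, and to keep a large value at one member of a thread from reaching its gates. A gap also remains between our quasi-polynomial bound and the $2^{O(\sqrt N)}$ expected iterations of Ludwig's sign-based algorithm \cite{ludwig}.

\section{\textbf{Additional Result}}

The cryptographic assumption serves only to keep the number of min and average vertices polynomial. If iterations are measured against the number of states alone, no assumption is needed.

\begin{thm}
For every sign-based rule, efficient or not, and all large $D$, there is a stopping game with $N$ states on which the rule takes at least $N^{D/7}$ iterations with probability at least $1-e^{-\lambda/7}$.
\end{thm}
\begin{proof}
Take a random table $f$, store it in a circuit, and pad $\G(f)$ to a size depending only on $D$. By Lemmas~\ref{lem:regular} and~\ref{lem:random}, the bound holds with the stated probability over $f$ and the coins of the rule. By averaging, it holds for some fixed $f$.
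\end{proof}

Both theorems hold with any fixed number $k\ge2$ of actions, when the rule also sees which actions improve. Add copies of action $1$. The improving actions are then determined by $\pi$ and $I(\pi)$, so a rule for $k$ actions induces a rule for two.

\end{document}
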